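\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\C{{\mathcal C}}
\def\G{{\mathcal G}}
\def\I{{\mathcal I}}
\def\Q{{\mathcal Q}}
\def\Sk{{\mathcal S}}
\def\R{{\mathbb R}}
\def\Sol{{\rm Sol}}
\def\Int{{\rm int}\,}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp existence theorems for higher-degree eigenvalue complementarity problems for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp existence theorems for higher-degree problems}
\institute{}
\maketitle

\begin{abstract}
We study the existence of solutions of the Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP) without symmetry assumptions. For every order and every closed convex cone, we determine exactly when the symmetric parts of a regular triplet of tensors guarantee a solution. For tensors of order at least three on a pointed cone, the necessary and sufficient condition is a higher-degree version of co-hyperbolicity, and we also find the exact number of solutions that is guaranteed. For matrices the answer depends on the parity of the dimension. In even dimension there is precisely one further condition, which involves only the boundary of the cone and gives a new existence theorem for the Quadratic Eigenvalue Complementarity Problem (QEiCP). Our results contain the existence theorem of Ling, He and Qi, with its condition on the diagonal entries removed.
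\end{abstract}

\section{Introduction}\label{Intro}

Given $A,B,C\in\R^{n\times n}$ and a closed convex cone $K\subseteq\R^n$ with dual cone $K^*$, the Quadratic Eigenvalue Complementarity Problem (QEiCP) asks for $\lambda\in\R$ and $x\neq0$ such that
$$
K\ni x\perp(\lambda^2A+\lambda B+C)x\in K^*.
$$
It may have no solution even when $A$ is the identity. Two sufficient conditions for solvability are in common use. The first, due to Seeger \cite{S11}, requires $A$ to be {\it co-regular} and the triplet to be {\it co-hyperbolic}:
$$
x^\top Ax\neq0,\qquad (x^\top Bx)^2\geq4(x^\top Ax)(x^\top Cx),\qquad\forall~x\in K\backslash\{0\}.
$$
The second is due to Br\'as, Iusem and J\'udice \cite{BIJ16}, and to the same authors with Fukushima \cite{BFIJ15} for more general cones. It combines a positivity assumption on $A$ with the requirement that $C$ not be an $S_0$-matrix, that is, $Cx\notin K^*$ for all $x\in K\backslash\{0\}$.

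Let $\mathcal T_{m,n}$ be the space of real tensors of order $m\geq2$ and dimension $n$. For $\G=(g_{i_1\ldots i_m})\in\mathcal T_{m,n}$ and $x\in\R^n$, put
$$
(\G x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^ng_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad \G x^m=\langle x,\G x^{m-1}\rangle .
$$
Fix an integer $k\geq2$. For a triplet $\Q=(\A,\B,\C)$ of such tensors, write $\Q(\lambda)=\lambda^k\A+\lambda\B+\C$. We consider the problem of finding $\lambda\in\R$ and $x\neq0$ with
\begin{equation}\label{P}
K\ni x\perp\Q(\lambda)x^{m-1}\in K^*.
\end{equation}
Then $(\lambda,x)$ is a {\it $K$-eigenpair} and $\lambda$ is a {\it $K$-eigenvalue} of $\Q$, or a Pareto-eigenvalue if $K=\R^n_+$. For $k=m$, this is the Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP) of Ling, He and Qi \cite{LHQ}. For $k=m=2$, it is QEiCP. Tensor problems that are linear in $\lambda$ are treated in \cite{FNZ18,HLH16,LHQa}. Zhao and Fan \cite{ZF20} bound and compute the eigenvalues of generic higher-degree problems.

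The main existence result of \cite{LHQ} is Theorem 4.2 there (we use the numbering of the arXiv version of July 2015). It states that, for $k=m$, the triplet $(\A,\B,-\I)$ has a Pareto-eigenvalue if $\A$ is strictly copositive and
\begin{equation}\label{diag}
(a_{i\ldots i}+1-m)(m-1)^{\frac1m-1}-b_{i\ldots i}>0,\qquad i=1,\ldots,n.
\end{equation}
That paper also asks whether Seeger's theorem has a tensor analogue, and leaves open the case of a general tensor $\C$.

Co-regularity, co-hyperbolicity, copositivity and \eqref{diag} depend only on the forms $\A x^m$, $\B x^m$ and $\C x^m$, or equivalently on the symmetric parts of the tensors. In this paper we find the weakest possible hypothesis of this kind. Assume that $\A x^m\neq0$ on $K\backslash\{0\}$, and call $\Q$ {\it robustly solvable} if every triplet with the same three forms has a $K$-eigenvalue. Our main result, Theorem \ref{Main}, characterizes robust solvability for all $m$ and $k$ and all closed convex cones. For a pointed cone it says the following.
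\begin{itemize}
\item[(a)] If $m\geq3$, or $\dim K$ is odd, or $\A x^m<0$ on $K\backslash\{0\}$, then $\Q$ is robustly solvable if and only if $\lambda\mapsto\Q(\lambda)x^m$ has a real zero for each $x\in K$.
\item[(b)] In the remaining case, $\Q$ is robustly solvable if and only if either the condition in (a) holds, or there is $\lambda_0$ such that $x^\top\Q(\lambda_0)x\leq0$ on the relative boundary of $K$.
\end{itemize}
In particular, \eqref{diag} is superfluous, and both questions of \cite{LHQ} are answered.

The sufficiency in (a) rests on a known device: substituting a root of the scalar equation for $\lambda$, as in \cite{S11} and, with the Rayleigh quotient, in \cite{HLH16,LHQa}. To our knowledge, the necessity statements and the second alternative in (b) are new even for QEiCP. We use the standard degree theory of complementarity problems \cite{FP03}. Related index arguments appear for equilibria of population models in \cite{HS98} and for Pareto-eigenvalues of matrices in \cite{A26}. The use of large skew perturbations is akin to stabilization by rotation \cite{CDI07}.

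Section \ref{Basic} contains definitions and basic properties. In Section \ref{Skew}, we construct the perturbations from which the necessary conditions follow. In Section \ref{Exist}, we prove the main theorem, count the guaranteed solutions, and relax the assumption on $\A$. Section \ref{Exam} gives examples, and Section \ref{Concl} concludes the paper.

\medskip
\noindent{\bf Notation.} Throughout, $K\neq\{0\}$ is a closed convex cone, $K_1=\{x\in K\mid\|x\|=1\}$, and $\Pi_K$ is the Euclidean projection onto $K$. The cone is {\it pointed} if $K\cap(-K)=\{0\}$. We write $e=(1,\ldots,1)^\top$, $e_i$ for the coordinate vectors, $I$ for the identity matrix and $\I$ for the unit tensor, so that $\I x^m=\sum_ix_i^m$. For a given triplet $\Q$, we set
$$
a(x)=\A x^m,\quad b(x)=\B x^m,\quad c(x)=\C x^m,\quad f(\lambda,x)=\lambda^ka(x)+\lambda b(x)+c(x).
$$
Every $K$-eigenpair satisfies $f(\lambda,x)=0$.

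\section{Some basic properties of tensor triplets}\label{Basic}

We begin with the notions in which the results are expressed.

\begin{definition}
A tensor $\Sk$ is {\it skew} if $\Sk x^m=0$ for all $x$. Two triplets are {\it equivalent}, written $\Q'\sim\Q$, if their corresponding members differ by skew tensors, that is, if they have the same forms $a,b,c$. As in \cite{LHQ}, $\Q$ is {\it $K$-regular} if $a(x)\neq0$ for all $x\in K\backslash\{0\}$.
\end{definition}

In order to locate eigenvalues as well as to find them, we fix a set $\Lambda$ which is either $\R$ or a half-line $[\alpha,\infty)$, with $\alpha\geq0$ if $k$ is odd. The function $\lambda^k$ is strictly convex on $\Lambda$ unless $k$ is odd and $\Lambda=\R$. When it is strictly convex, we speak of the {\it convex case}.

\begin{definition}
The triplet $\Q$ is {\it $\Lambda$-hyperbolic} on a set $D\subseteq K$ if $f(\cdot,x)$ has a zero in $\Lambda$ for each $x\in D$. It is {\it robustly solvable} on $(\Lambda,K)$ if every $\Q'\sim\Q$ has a $K$-eigenvalue in $\Lambda$.
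\end{definition}

A tensor $\G$ enters \eqref{P} only through the map $x\mapsto\G x^{m-1}$. Every homogeneous polynomial map of degree $m-1$ has this form, so we define tensors by giving these maps. For a subspace $W$, the {\it compression} $\G_W$ is given by $W\ni x\mapsto\Pi_W\G x^{m-1}$. It has the same form as $\G$ on $W$. A skew tensor $\Sk$ on $W$ is the compression of the skew tensor $x\mapsto\Sk(\Pi_Wx)^{m-1}$ on $\R^n$. Hence the triplets equivalent to $\Q_W$ are exactly the compressions of the triplets equivalent to $\Q$.

Compression to the span of $K$ does not change \eqref{P}. {\it We therefore assume that $\Int K\neq\emptyset$.} For other cones, $n$ should be read as $\dim K$ and $\partial K$ as the relative boundary. If $n=1$, the eigenvalues are just the zeros of $f(\cdot,x)$ for $x\in K_1$, so {\it we also assume that $n\geq2$}. Then $K\backslash\{0\}$ is connected. Thus, if $\Q$ is $K$-regular, $a$ has a constant sign on this set, and we write $a>0$ or $a<0$. If in addition $K$ is not pointed, then $m$ must be even, because $a(-x)=(-1)^ma(x)$.

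\begin{proposition}\label{Roots}
Let $\Q$ be $K$-regular, and put
$$
U:=\{x\in K\backslash\{0\}\mid f(\cdot,x)\text{ has no zero in }\Lambda\}.
$$
\begin{itemize}
\item[{\rm(i)}] There is $R>0$ such that all real zeros of $f(\cdot,x)$, $x\in K\backslash\{0\}$, lie in $(-R,R)$.
\item[{\rm(ii)}] If $U\neq\emptyset$, then we are in the convex case and $U$ meets $\Int K$.
\item[{\rm(iii)}] If $U=\emptyset$ and we are in the convex case, then the largest zero $\rho(x)$ of $f(\cdot,x)$ is continuous on $K_1$.
\item[{\rm(iv)}] If $k$ is even and $x\in K\backslash\{0\}$, then $f(\cdot,x)$ has a real zero if and only if
\begin{equation}\label{disc}
(k-1)^{k-1}\,b(x)^k\geq k^k\,a(x)\,c(x)^{k-1}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i). The ratios $b/a$ and $c/a$ are bounded on $K_1$.

(ii). A polynomial of odd degree has a real zero, which gives the first assertion. By (i) and the closedness of $\Lambda$, the set $U$ is open in $K\backslash\{0\}$. This gives the second.

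(iii). We may suppose that $a>0$. Let $x_\nu\to x$ and $\rho(x_\nu)\to\bar\lambda$. Then $\bar\lambda\in\Lambda$, $f(\bar\lambda,x)=0$, and $f(\lambda,x)\geq0$ for $\lambda>\bar\lambda$. By strict convexity there is no zero larger than $\bar\lambda$, so $\bar\lambda=\rho(x)$. As $\rho$ is bounded, it is continuous.

(iv). Both conditions are unchanged when $(a,b,c)$ is replaced by its negative, so let $a(x)>0$. The minimum of $f(\cdot,x)$ is $c(x)-(k-1)a(x)s^k$, where $s^{k-1}=-b(x)/(ka(x))$. Raising $c(x)\leq(k-1)a(x)s^k$ to the odd power $k-1$ gives the equivalent inequality \eqref{disc}.
\qed
\end{proof}

For $k=2$, inequality \eqref{disc} is co-hyperbolicity.

Next we recall the degree of a complementarity problem. Let $F:K_1\to\R^n$ be continuous, and extend it to $K$ so that it is positively homogeneous of degree one. Put
$$
\Sol(F):=\{x\in K_1\mid x\perp F(x)\in K^*\},\qquad N_F(z):=F(\Pi_Kz)+z-\Pi_Kz .
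$$
Here $N_F$ is the normal map of Robinson \cite{R92}. Since $\Pi_Kz\perp\Pi_Kz-z\in K^*$, we have
\begin{equation}\label{normal}
N_F(z)=h,\quad x=\Pi_Kz\quad\Longrightarrow\quad K\ni x\perp F(x)-h\in K^*.
\end{equation}
Suppose that $\Sol(F)=\emptyset$. Then $N_F$ vanishes only at the origin, and we denote by $\deg F$ its Brouwer degree at $0$ on the unit ball. By homogeneity, $\|N_F(z)\|\geq\gamma\|z\|$ for some $\gamma>0$. Hence $\deg F$ is also the degree of $N_F$ at any given $h$ on all large balls. In particular, $N_F$ is onto if $\deg F\neq0$. The degree is constant along any homotopy $F_t$ with $\Sol(F_t)=\emptyset$ for all $t$. For a tensor $\G$, the symbols $\Sol(\G)$ and $\deg\G$ refer to the map $x\mapsto\G x^{m-1}$ on $K_1$.

\begin{proposition}\label{Degree}
Let $F:K_1\to\R^n$ be continuous.
\begin{itemize}
\item[{\rm(i)}] If $\langle x,F(x)\rangle>0$ on $K_1$, then $\deg F=1$.
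\item[{\rm(ii)}] If $\langle x,F(x)\rangle<0$ on $K_1$, then $\deg F=0$ for $K\neq\R^n$, and $\deg F=(-1)^n$ for $K=\R^n$.
\item[{\rm(iii)}] If $\langle x,F(x)\rangle=0$ on $K_1$, and $K\neq\R^n$ or $n$ is odd, then $\Sol(F)\neq\emptyset$.
\end{itemize}
\end{proposition}

\begin{proof}
Linear homotopies reduce (i) and (ii) to $F=I$ and $F=-I$. We have $N_I=I$, and $N_{-I}=-I$ if $K=\R^n$. If $K\neq\R^n$, take $h\in K^*\backslash\{0\}$. Then $-h\notin K^*$, because $\Int K\neq\emptyset$. If $N_{-I}(z)=h$, then \eqref{normal} gives $-\|x\|^2=\langle h,x\rangle\geq0$, whence $x=0$ and $-h\in K^*$. So $N_{-I}$ is not onto, and $\deg(-I)=0$.

If (iii) failed, then $\Sol(F+tI)$ would be empty for all $t\in[-1,1]$. This would give $\deg(F+I)=\deg(F-I)$, contrary to (i) and (ii).
\qed
\end{proof}

The exceptional role of subspaces of even dimension is familiar from the linear problem; cf. \cite{ST03}.

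\section{Skew perturbations of THDEiCP}\label{Skew}

In this section, we examine how far the eigenpairs can be moved within an equivalence class. For order at least three, they can all be placed on one prescribed ray.

\begin{theorem}\label{Pin}
Let $m\geq3$, let $K$ be pointed, let $\Q$ be $K$-regular, and let $x_0\in K\backslash\{0\}$. There is $\Q'\sim\Q$ whose $K$-eigenpairs are exactly the pairs $(\lambda,tx_0)$ with $t>0$ and $f(\lambda,x_0)=0$.
\end{theorem}

\begin{proof}
Choose $h$ with $h^\top x>0$ on $K\backslash\{0\}$ and $h^\top x_0=1$. The set $D=\{x\in K\mid h^\top x=1\}$ is compact and convex. For each $\G\in\{\A,\B,\C\}$, the vector $v=\G x_0^{m-1}-(\G x_0^m)h$ is orthogonal to $x_0$. Define
$$
\tilde\G x^{m-1}:=\G x^{m-1}-(h^\top x)^{m-2}\big[(h^\top x)v-(v^\top x)h\big].
$$
The resulting triplet $\tilde\Q$ is equivalent to $\Q$, and
\begin{equation}\label{atx0}
\tilde\Q(\lambda)x_0^{m-1}=f(\lambda,x_0)h,\qquad\forall~\lambda\in\R.
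\end{equation}
With $z=x-(h^\top x)x_0$, define the skew tensor
\begin{equation}\label{S}
\Sk x^{m-1}:=(h^\top x)^{m-3}\big[(h^\top x)z-(x^\top z)h\big].
\end{equation}
Then $\Sk x_0^{m-1}=0$. For $x\in D$ we have $z=x-x_0\perp h$, so that
\begin{equation}\label{Sz}
-\langle x_0,\Sk x^{m-1}\rangle=\langle z,\Sk x^{m-1}\rangle=\|z\|^2.
\end{equation}
Let $R$ be as in Proposition \ref{Roots}, and let $\ell$ be a common Lipschitz constant on $D$ of the maps $x\mapsto\tilde\Q(\lambda)x^{m-1}$, $|\lambda|\leq R$. Put $\Q'=(\tilde\A,\tilde\B,\tilde\C+(\ell+1)\Sk)$.

If $f(\lambda,x_0)=0$, then $\Q'(\lambda)x_0^{m-1}=0$ by \eqref{atx0}, so $(\lambda,x_0)$ is an eigenpair. Conversely, let $(\lambda,x)$ be an eigenpair of $\Q'$ with $x\in D$. Then $f(\lambda,x)=0$, so $|\lambda|<R$. By \eqref{P}, \eqref{atx0} and \eqref{Sz},
\begin{align*}
0&\geq\langle x-x_0,\Q'(\lambda)x^{m-1}\rangle\\
&=\langle z,\tilde\Q(\lambda)x^{m-1}-\tilde\Q(\lambda)x_0^{m-1}\rangle+(\ell+1)\|z\|^2\;\geq\;\|z\|^2 .
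\end{align*}
Hence $x=x_0$.
\qed
\end{proof}

This construction is not available for matrices or for cones containing a line. For these we use a limiting argument.

\begin{lemma}\label{Limit}
Let $\Q$ be $K$-regular and robustly solvable on $(\Lambda,K)$. Let $m$ be even, and let $J$ be a skew-symmetric matrix. Then there is $(\lambda,x)\in\Lambda\times K_1$ such that
$$
f(\lambda,x)=0,\qquad Jx\in K^*,\qquad \langle y,\Q(\lambda)x^{m-1}\rangle\geq0\quad\forall~y\in K\cap\ker J.
$$
\end{lemma}

\begin{proof}
The tensor $\Sk x^{m-1}:=\|x\|^{m-2}Jx$ is skew. So, for $\nu=1,2,\ldots$, the triplet $(\A,\B,\C+\nu\Sk)$ has an eigenpair $(\lambda_\nu,x_\nu)\in\Lambda\times K_1$. Thus
$$
f(\lambda_\nu,x_\nu)=0,\qquad\Q(\lambda_\nu)x_\nu^{m-1}+\nu Jx_\nu\in K^*.
$$
By Proposition \ref{Roots}(i), a subsequence converges to some $(\lambda,x)\in\Lambda\times K_1$ with $f(\lambda,x)=0$. Dividing the inclusion by $\nu$ gives $Jx\in K^*$ in the limit. The last assertion follows because $\langle y,Jx_\nu\rangle=0$ for $y\in\ker J$.
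\qed
\end{proof}

\begin{proposition}\label{Section}
Let $m$ be even, and let $\Q$ be $K$-regular and robustly solvable on $(\Lambda,K)$.
\begin{itemize}
\item[{\rm(i)}] If $W$ is a subspace of even codimension that meets $\Int K$, then $W\neq\{0\}$ and $\Q_W$ is robustly solvable on $(\Lambda,K\cap W)$.
\item[{\rm(ii)}] If $K$ is a half-space and $n$ is even, then $\Q$ is $\Lambda$-hyperbolic on $\partial K$.
\end{itemize}
\end{proposition}

\begin{proof}
(i). Take a skew-symmetric $J$ with kernel $W$, and apply Lemma \ref{Limit} to an arbitrary $\Q'\sim\Q$. The vector $Jx\in K^*$ is orthogonal to $W$, hence to an interior point of $K$. Therefore $Jx=0$, that is, $x\in W$. The other two assertions of the lemma now say that $(\lambda,x)$ is a $(K\cap W)$-eigenpair of $\Q'_W$. Every triplet equivalent to $\Q_W$ is of the form $\Q'_W$.

(ii). Write $K^*=\R_+h$ with $\|h\|=1$, and let $p\in\partial K=h^\perp$ be a unit vector. Since $n$ is even, there is an orthogonal skew-symmetric $J$ with $Jp=h$. The only unit vector $x$ with $Jx\in K^*$ is $p$. By Lemma \ref{Limit}, $f(\cdot,p)$ has a zero in $\Lambda$.
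\qed
\end{proof}

In even dimension, part (i) leads to two-dimensional problems, which we now treat for matrices. When $a>0$, put
$$
\Lambda(x):=\{\lambda\in\Lambda\mid f(\lambda,x)\leq0\},\qquad x\in K\backslash\{0\}.
$$
In the convex case this is a compact interval, and it is empty exactly when $x\in U$.

\begin{proposition}\label{Plane}
Let $m=n=2$, and let $K$ be generated by linearly independent vectors $p$ and $q$. Suppose that $\Q$ is $K$-regular and robustly solvable on $(\Lambda,K)$, but not $\Lambda$-hyperbolic on $K$. Then $a>0$ and $\Lambda(p)\cap\Lambda(q)\neq\emptyset$.
\end{proposition}

\begin{proof}
Congruence by the matrix $[p,q]$ reduces the problem to $K=\R^2_+$, $p=e_1$ and $q=e_2$. It preserves eigenvalues and skewness. Let $Jx=(x_2,-x_1)^\top$. For $x\in K_1$,
\begin{equation}\label{Jsol}
Jx\geq0\iff x=e_2,\qquad\quad -Jx\geq0\iff x=e_1.
\end{equation}
Choose $x_0\in U\cap\Int K$ with $e^\top x_0=1$.

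Suppose that $a<0$. Then $f(\cdot,x_0)<0$ on $\Lambda$. For each member $M$ of $\Q$, the vector $M^\top x_0-(x_0^\top Mx_0)e$ is orthogonal to $x_0$, so it equals $\theta J^\top x_0$ for some $\theta$. Replace $M$ by $M-\theta J$. The resulting triplet $\Q'\sim\Q$ satisfies
$$
x_0^\top\Q'(\lambda)x=f(\lambda,x_0)\,e^\top x<0,\qquad\forall~(\lambda,x)\in\Lambda\times K_1.
$$
It thus has no eigenvalue in $\Lambda$, a contradiction. Hence $a>0$.

By Lemma \ref{Limit} and \eqref{Jsol}, the intervals $\Lambda(e_1)$ and $\Lambda(e_2)$ are nonempty. Suppose that they are disjoint, say $s:=\max\Lambda(e_1)<t:=\min\Lambda(e_2)$. Write
$$
f(\lambda,x)=u(\lambda)x_1^2+2w(\lambda)x_1x_2+v(\lambda)x_2^2 .
$$
Then $u(s)=v(t)=0$, while $u>0$ on $(s,\infty)$ and $v>0$ on $\Lambda\cap(-\infty,t)$. As $\lambda$ runs through $[s,t]$, the nonzero vector $\xi(\lambda)=(\sqrt{v(\lambda)},\sqrt{u(\lambda)})^\top$ moves from the ray of $e_1$ to the ray of $e_2$. So $\xi(\mu)$ is a positive multiple of $x_0$ for some $\mu\in(s,t)$. With $u,v,w$ evaluated at $\mu$, we obtain $0<f(\mu,\xi(\mu))=2\sqrt{uv}\,(w+\sqrt{uv})$. Consequently,
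\begin{equation}\label{mupos}
f(\mu,x)=(\sqrt u\,x_1-\sqrt v\,x_2)^2+2(w+\sqrt{uv})x_1x_2>0,\qquad\forall~x\in K_1.
\end{equation}
Each triplet $(\A,\B-\nu J,\C+\nu\mu J)$ has an eigenpair in $\Lambda\times K_1$. Letting $\nu\to\infty$ as in Lemma \ref{Limit}, we find $(\lambda,x)\in\Lambda\times K_1$ with $f(\lambda,x)=0$ and $(\mu-\lambda)Jx\geq0$. By \eqref{mupos}, $\lambda\neq\mu$. If $\lambda<\mu$, then $x=e_2$ and $f(\lambda,x)=v(\lambda)>0$. If $\lambda>\mu$, then $x=e_1$ and $f(\lambda,x)=u(\lambda)>0$. Both are impossible.
\qed
\end{proof}

\section{Existence of solutions for THDEiCP}\label{Exist}

We first prove two existence theorems, and then show that nothing can be added to them. The first is the tensor analogue of Seeger's theorem.

\begin{theorem}\label{Hyp}
A $K$-regular triplet $\Q$ has a $K$-eigenvalue in $\Lambda$ in each of the following cases:
\begin{itemize}
\item[{\rm(i)}] $\Q$ is $\Lambda$-hyperbolic on $K$, and $K\neq\R^n$ or $n$ is odd;
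\item[{\rm(ii)}] $\Q$ is $\Lambda$-hyperbolic on $\partial K$, $K$ is a half-space, and $n$ is even.
\end{itemize}
\end{theorem}

\begin{proof}
(i). In the convex case, take $\rho$ from Proposition \ref{Roots}(iii) and put $F(x)=\Q(\rho(x))x^{m-1}$. Then $\langle x,F(x)\rangle=0$ on $K_1$. Proposition \ref{Degree}(iii) gives $x\in\Sol(F)$, and $(\rho(x),x)$ is an eigenpair.

If $k$ is odd and $\Lambda=\R$, then $f(R,\cdot)$ and $f(-R,\cdot)$ have opposite constant signs on $K_1$. By Proposition \ref{Degree}, $\deg\Q(R)\neq\deg\Q(-R)$. Hence $\Sol(\Q(\lambda))\neq\emptyset$ for some $\lambda$.

(ii). Here $m$ is even, and $L=\partial K$ is a subspace of odd dimension. By (i), or trivially if $\dim L=1$, the compression $\Q_L$ has an $L$-eigenpair $(\lambda,x)$ with $\lambda\in\Lambda$. This means that $\Q(\lambda)x^{m-1}\in L^\perp=K^*\cup(-K^*)$. Since $m-1$ is odd, one of $(\lambda,\pm x)$ is a $K$-eigenpair.
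\qed
\end{proof}

The second theorem concerns matrices in even dimension. It places no condition on $b$ and $c$ in the interior of the cone.

\begin{theorem}\label{Even}
Let $m=2$, let $n$ be even, let $K\neq\R^n$, and let $a>0$ on $K\backslash\{0\}$. If $f(\lambda_0,x)\leq0$ for all $x\in\partial K$, then $\Q$ has a $K$-eigenvalue $\lambda\geq\lambda_0$.
\end{theorem}

\begin{proof}
Suppose not. Then $\deg\Q(\lambda)$ is defined and constant for $\lambda\geq\lambda_0$, and it equals $1$ by Proposition \ref{Degree}(i) applied to large $\lambda$. By compactness of $K_1$, we have $\Sol(\Q(\lambda_0)-\delta I)=\emptyset$ for all small $\delta\geq0$. Thus, for small $\delta>0$, the matrix $M=\Q(\lambda_0)-\delta I$ satisfies
\begin{equation}\label{M}
\deg M=1,\qquad x^\top Mx<0\quad\forall~x\in\partial K\backslash\{0\}.
\end{equation}
Fix $h\in K^*\backslash\{0\}$. The equation $N_M(z)=h$ has a solution. Let $z$ be any solution, and put $x=\Pi_Kz$. By \eqref{normal}, $x\neq0$ because $-h\notin K^*$, and $x^\top Mx=h^\top x\geq0$. So $x\in\Int K$ by \eqref{M}. It follows that
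$$
z=x,\qquad Mx=h,\qquad x^\top Mx=h^\top x>0.
$$

We claim that $y^\top My<0$ for every nonzero $y\perp h$. Neither $y$ nor $-y$ lies in $\Int K$. If one of them lies in $\partial K$, the claim follows from \eqref{M}. Otherwise the line $x+\R y$ leaves $K$ in both directions, and it does not contain the origin. The polynomial $t\mapsto(x+ty)^\top M(x+ty)$ is then positive at $0$ and negative at some point on each side of $0$. So its coefficient of $t^2$, which is $y^\top My$, is negative.

Let the columns of $Y$ be a basis of $h^\perp$, and put $P=[x,Y]$. The first column of $P^\top MP$ is $(h^\top x,0,\ldots,0)^\top$. Hence
$$
(\det P)^2\det M=(h^\top x)\det(Y^\top MY).
$$
By the claim, the segment from $Y^\top MY$ to $-I$ consists of nonsingular matrices. Their order $n-1$ is odd, so $\det(Y^\top MY)<0$, and therefore $\det M<0$. Thus $z=M^{-1}h$ is the only solution of $N_M(z)=h$, and $N_M$ coincides with $M$ near it. This gives $\deg M=-1$, contrary to \eqref{M}.
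\qed
\end{proof}

We come to the main result. Its cases cover all $m,k\geq2$ and all closed convex cones.

\begin{theorem}\label{Main}
Let $\Q$ be $K$-regular.
\begin{itemize}
\item[{\rm(i)}] If $n$ is even and $K=\R^n$, then $\Q$ is not robustly solvable on $(\Lambda,K)$.
\item[{\rm(ii)}] If $n$ is even and $K$ is a half-space, then $\Q$ is robustly solvable on $(\Lambda,K)$ if and only if it is $\Lambda$-hyperbolic on $\partial K$.
\item[{\rm(iii)}] If $n$ is even, $K$ is any other cone, $m=2$ and $a>0$, then $\Q$ is robustly solvable on $(\Lambda,K)$ if and only if it is $\Lambda$-hyperbolic on $K$ or
\begin{equation}\label{bd}
\exists~\lambda_0\in\Lambda:\quad f(\lambda_0,x)\leq0\quad\forall~x\in\partial K.
\end{equation}
\item[{\rm(iv)}] In all remaining cases, $\Q$ is robustly solvable on $(\Lambda,K)$ if and only if it is $\Lambda$-hyperbolic on $K$.
\end{itemize}
\end{theorem}

\begin{proof}
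The stated conditions depend only on $f$, so they are sufficient by Theorems \ref{Hyp} and \ref{Even}. Assertion (i) follows from Proposition \ref{Section}(i) with $W=\{0\}$. The necessity in (ii) is Proposition \ref{Section}(ii).

Now suppose that $\Q$ is robustly solvable and $U\neq\emptyset$. We are then in the convex case, and we fix $x_0\in U\cap\Int K$. We must reach a contradiction in (iv) and prove \eqref{bd} in (iii).

\smallskip
{\it Case} (iv). If $m$ is odd, then $m\geq3$ and $K$ is pointed, and Theorem \ref{Pin} gives a contradiction. If $m$ is even and $n$ is odd, then Proposition \ref{Section}(i) with $W=\R x_0$ gives a zero of $f(\cdot,x_0)$ in $\Lambda$, which is impossible.

Let $m$ and $n$ be even. As $K$ is neither $\R^n$ nor a half-space, the subspace $L=K\cap(-K)$ has codimension at least two and does not contain $x_0$. Choose a two-dimensional subspace $W\ni x_0$ with $W\cap L=\{0\}$. The cone $K\cap W$ is pointed, and $\Q_W$ is robustly solvable on $(\Lambda,K\cap W)$ by Proposition \ref{Section}(i). This contradicts Theorem \ref{Pin} if $m\geq4$, and Proposition \ref{Plane} if $m=2$ and $a<0$.

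\smallskip
{\it Case} (iii). We proceed in four steps.

{\it Step 1.} Let $z\in U\cap\Int K$ and $p\in\partial K\backslash\{0\}$. Since $K\neq\R^n$, we have $-z\notin K$. Hence $W={\rm span}\{z,p\}$ is a plane, and $K\cap W\neq W$. The boundary of $K\cap W$ in $W$ is $\partial K\cap W$. So $K\cap W$ is either a pointed cone generated by $p$ and another vector $p'\in\partial K$, or a half-plane bounded by $\R p$. In the latter case put $p'=-p$. After scaling $p'$ in the former case, we have in both cases
\begin{equation}\label{opp}
p+p'=t_pz\quad\text{with}\quad t_p\geq0 .
\end{equation}
We call $p'$ the {\it opposite} of $p$ with respect to $z$. By Proposition \ref{Section}(i), $\Q_W$ is robustly solvable on $(\Lambda,K\cap W)$. Proposition \ref{Plane} in the pointed case, and Proposition \ref{Section}(ii) in the other case, give
\begin{equation}\label{meet}
\Lambda(p)\cap\Lambda(p')\neq\emptyset .
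\end{equation}
Taking $z=x_0$ shows that $\Lambda(p)\neq\emptyset$ for all $p\in\partial K\backslash\{0\}$. In particular, $U\subseteq\Int K$.

Suppose that \eqref{bd} fails. Then these compact intervals have no common point, so two of them are disjoint. Choose $\mu$ strictly between those two. Let $g$ be the symmetric bilinear form with $g(x,x)=f(\mu,x)$. Let $X^+$ and $X^-$ be the sets of $p\in\partial K\backslash\{0\}$ for which $\Lambda(p)$ lies in $(\mu,\infty)$ and in $(-\infty,\mu)$, respectively. Both sets are nonempty, and
$$
X:=X^+\cup X^-=\{p\in\partial K\mid g(p,p)>0\}.
$$

{\it Step 2.} We show that
\begin{equation}\label{neg}
g(p,q)<0,\qquad\forall~p\in X^+,~q\in X^-.
\end{equation}
If $g(p,q)\geq0$, then $g(z,z)>0$ for all $z$ in the segment $[p,q]$. By convexity in $\lambda$, we have $\partial_\lambda f(\mu,p)<0<\partial_\lambda f(\mu,q)$. So $\partial_\lambda f(\mu,z)=0$ for some $z$ in the open segment. For this $z$, convexity gives $f(\lambda,z)\geq f(\mu,z)>0$ on $\Lambda$. Hence $z\in U\subseteq\Int K$. But then $q$ is a positive multiple of the opposite of $p$ with respect to $z$, and \eqref{meet} contradicts $\Lambda(p)\cap\Lambda(q)=\emptyset$.

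{\it Step 3.} From now on, opposites are taken with respect to $x_0$, which we scale so that $g(x_0,x_0)=1$. We show that $p$ and $p'$ never both belong to $X$.

If they do, then by \eqref{meet} they belong to the same one of the sets $X^\pm$. Let $q$ be any point of the other set. By \eqref{opp} and \eqref{neg},
$$
t_p\,g(x_0,q)=g(p,q)+g(p',q)<0,
$$
so $g(x_0,q)<0$. Therefore
\begin{equation}\label{expand}
g(q',q')=t_q^2-2t_q\,g(x_0,q)+g(q,q)
\end{equation}
is positive. Thus $q'\in X$, and by \eqref{meet} it lies in the same set as $q$. Since $q$ was arbitrary in that set, also $g(x_0,q')<0$. Now $t_q=g(x_0,q)+g(x_0,q')<0$, contrary to \eqref{opp}.

{\it Step 4.} By Step 3, $g(q',q')\leq0$ for each $q\in X$. Identity \eqref{expand} then shows that $g(x_0,q)>0$ for all $q\in X$. Moreover, every two-dimensional subspace through $x_0$ contains a pair of opposite boundary vectors, so by Step 3 the form $g$ is not positive definite on it. Hence $-g$ is positive semidefinite on $H=\{y\mid g(x_0,y)=0\}$.

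Take $p\in X^+$ and $q\in X^-$, and write $p=\sigma x_0+y$ and $q=\tau x_0+w$ with $y,w\in H$. Then $\sigma,\tau>0$, $-g(y,y)<\sigma^2$ and $-g(w,w)<\tau^2$. The Cauchy--Schwarz inequality on $H$ yields $|g(y,w)|<\sigma\tau$. So $g(p,q)=\sigma\tau+g(y,w)>0$, contrary to \eqref{neg}. This proves \eqref{bd}.
\qed
\end{proof}

Theorem 4.2 of \cite{LHQ} is contained in the following special case.

\begin{corollary}\label{Cor}
Let $K\neq\R^n$, and let $\A x^m>0>\C x^m$ on $K\backslash\{0\}$. Then, for every $\B$, the triplet $(\A,\B,\C)$ has a positive $K$-eigenvalue. If $k$ is even, it also has a negative one. In particular, $(\A,\B,-\I)$ has a positive Pareto-eigenvalue whenever $\A$ is strictly copositive, whether or not \eqref{diag} holds.
\end{corollary}

\begin{proof}
Since $f(0,x)<0$ on $K\backslash\{0\}$, the triplet is $[0,\infty)$-hyperbolic on $K$, and $0$ is not an eigenvalue. Apply Theorem \ref{Hyp}(i). For even $k$, apply it also to $(\A,-\B,\C)$.
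\qed
\end{proof}

For order at least three, we can also say how many solutions the forms guarantee.

\begin{theorem}\label{Count}
Let $m\geq3$, let $K$ be pointed, and let $\Q$ be $K$-regular. The minimum, over all $\Q'\sim\Q$, of the number of $K$-eigenpairs of $\Q'$ in $\Lambda\times K_1$ is
$$
r:=\min_{x\in K_1}\big|\{\lambda\in\Lambda\mid f(\lambda,x)=0\}\big| .
$$
\end{theorem}

\begin{proof}
By Theorem \ref{Pin}, some $\Q'\sim\Q$ has exactly $r$ such eigenpairs. For $r\leq1$, the lower bound is trivial or follows from Theorem \ref{Hyp}. Let $r\geq2$.

The critical points of $f(\cdot,x)$ solve $k\lambda^{k-1}=-b(x)/a(x)$. In the convex case there is exactly one in $\Lambda$, and $r=2$. Otherwise there are exactly two, $\pm s(x)$ with $s(x)>0$, and $r\leq3$. These points depend continuously on $x$. They divide $\Lambda$ into two or three closed intervals, on each of which $f(\cdot,x)$ is strictly monotone.

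Each of the two outer intervals contains a zero. This is clear in the convex case. In the other case, if $[s(x),\infty)$ contained no zero, then neither would $[-s(x),\infty)$, and there would be only one zero in all. The same argument applies to $(-\infty,-s(x)]$. If $r=3$, the middle interval contains a third zero.

We have thus selected distinct zeros $\rho_1(x),\ldots,\rho_r(x)$, each of which is the only zero in its interval. Each $\rho_j$ is bounded and has a closed graph, so it is continuous on $K_1$. For any $\Q'\sim\Q$, Proposition \ref{Degree}(iii) applied to $x\mapsto\Q'(\rho_j(x))x^{m-1}$ gives an eigenpair $(\rho_j(x_j),x_j)$. These $r$ pairs are distinct, because the graphs of the $\rho_j$ are disjoint.
\qed
\end{proof}

For even $k$, regularity can be weakened considerably. As is usual for polynomial eigenvalue problems, we call $\infty$ a $K$-eigenvalue if $\Sol(\A)\neq\emptyset$.

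\begin{theorem}\label{Nonreg}
Let $k$ be even and let $K$ be pointed. Suppose that $a,b,c$ have no common zero in $K\backslash\{0\}$. If \eqref{disc} holds on $K$, then every $\Q'\sim\Q$ has a $K$-eigenvalue in $\R\cup\{\infty\}$. For $m\geq3$, the converse also holds.
\end{theorem}

\begin{proof}
Put $\hat\Q(\lambda)=\Q(\lambda)/(1+\lambda^k)$ and $\hat\Q(\infty)=\A$. This family is continuous on the circle $\R\cup\{\infty\}$, which we orient by increasing $\lambda$. Let $\hat f(\lambda,x)=\hat\Q(\lambda)x^m$. For $x\in K_1$, inequality \eqref{disc} holds exactly when $\hat f(\cdot,x)$ has a zero on the circle. Indeed, the proof of Proposition \ref{Roots}(iv) applies if $a(x)\neq0$, and both statements are true if $a(x)=0$.

Assume \eqref{disc} on $K$. Then $\hat f(\cdot,x)$ either has exactly one zero, or has exactly two and changes sign at both. For $a(x)\neq0$, this follows from strict convexity of $\pm f(\cdot,x)$. For $a(x)=0\neq b(x)$, the zeros are $-c(x)/b(x)$ and $\infty$. For $a(x)=b(x)=0$, the only zero is $\infty$.

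Let $\rho(x)$ be the only zero, or else the zero at which the sign changes from negative to positive. At a point $x$ with one zero, $\rho$ is continuous by compactness of the circle. At a point $x$ with two zeros, take a short arc around $\rho(x)$. Then $\hat f(\cdot,x)$ is negative at its initial point and positive at its end point. These signs persist for $x'$ near $x$, so $\rho(x')$ lies in the arc. Thus $\rho$ is continuous on $K_1$. Proposition \ref{Degree}(iii), applied to $x\mapsto\hat\Q(\rho(x))x^{m-1}$, gives an eigenvalue of $\Q$. The same argument applies to every $\Q'\sim\Q$.

Conversely, let $m\geq3$ and $x_0\in K_1$, and take $\Sk$ from \eqref{S}. By assumption, each triplet $(\A+\nu\Sk,\B,\C+\nu\Sk)$ has an eigenvalue $\lambda_\nu$ on the circle. So there is $x_\nu\in K_1$ with
$$
\hat f(\lambda_\nu,x_\nu)=0,\qquad(\hat\Q(\lambda_\nu)+\nu\Sk)x_\nu^{m-1}\in K^*.
$$
A limit point $(\lambda,x)$ as $\nu\to\infty$ satisfies $\hat f(\lambda,x)=0$ and $\Sk x^{m-1}\in K^*$. By \eqref{Sz}, $x=x_0$. Hence \eqref{disc} holds at $x_0$.
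\qed
\end{proof}

The $S_0$ condition of \cite{BFIJ15,BIJ16} depends on more than the forms, so it lies outside Theorem \ref{Main}. For completeness, we note that it too extends to tensors, by a standard degree argument and with a weaker assumption on $\A$.

\begin{proposition}\label{Barrier}
Let $K$ be pointed, $\Sol(\A)=\emptyset$ and $\deg\A\neq0$. Let $\rho:K_1\to\R$ be continuous, with $\Q(\rho(x))x^{m-1}\notin\Int K^*$ for all $x\in K_1$. Then $\Q$ has a $K$-eigenpair $(\lambda,x)$ with $x\in K_1$ and $\lambda\geq\rho(x)$.
\end{proposition}

\begin{proof}
The maps $F_t(x)=(1+t)^{-k}\Q(\rho(x)+t)x^{m-1}$, $t\geq0$, converge uniformly on $K_1$ to $\A x^{m-1}$ as $t\to\infty$. If there were no such eigenpair, then $\deg F_0=\deg\A\neq0$. So $N_{F_0}(z)=h$ would be solvable for $h\in\Int K^*$. By \eqref{normal}, $F_0(x)\in h+K^*\subseteq\Int K^*$ for some $x\in K$, and $x\neq0$ because $0\notin\Int K^*$. This contradicts the hypothesis.
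\qed
\end{proof}

Taking $\rho=0$, we obtain a positive eigenvalue whenever $\C x^{m-1}\notin K^*$ on $K_1$. For even $k$, replacing $\B$ by $-\B$ gives a negative one as well. The assumption on $\A$ holds if $a>0$. For $K=\R^n_+$, it also holds if $\A$ is strictly semipositive, that is, if $\max_ix_i(\A x^{m-1})_i>0$ on $K_1$. Indeed, the linear homotopy to $I$ then has no solutions.

\section{Examples}\label{Exam}

The first example shows that Theorem \ref{Even} is covered by neither of the two known conditions for QEiCP, and that its parity assumption is needed.

\begin{example}
Let $m=k=2$, $K=\R^n_+$ and $C_0=ee^\top-(n-1)I$. A vector $x\in\partial K$ has at most $n-1$ nonzero entries, so $x^\top C_0x\leq0$ by the Cauchy--Schwarz inequality. For even $n$, Theorem \ref{Even} shows that $(A,B,C_0+J)$ has a nonnegative Pareto-eigenvalue for every strictly copositive $A$, every $B$ and every skew-symmetric $J$. Since $e^\top C_0e=n>0$, co-hyperbolicity fails whenever $e^\top Be=0$. Since $C_0e=e$, the matrix $C_0+J$ is an $S_0$-matrix whenever $Je=0$.

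For $n=3$ the conclusion is false. Take $A=I$, $B=0$ and
$$
C=\begin{pmatrix}-1&3&-1\\-1&-1&3\\3&-1&-1\end{pmatrix},
$$
whose symmetric part is $C_0$. No eigenvector has full support, because $e^\top(\lambda^2I+C)x=(\lambda^2+1)e^\top x>0$. None has a single nonzero entry, because each column of $C$ has a negative off-diagonal entry. Support $\{1,2\}$ would require $(\lambda^2-1)x_1=-3x_2$ and $(\lambda^2-1)x_2=x_1$, which force opposite signs on $\lambda^2-1$. The other supports are excluded by cyclic symmetry.
\end{example}

\begin{example}
Let $k=m$, $K=\R^n_+$ and $\C=\I$, with $\A$ strictly copositive. Theorem 4.3 of \cite{LHQ} asserts solvability when $(m+a_{i\ldots i}-1)(m-1)^{\frac1m-1}+b_{i\ldots i}>0$ for all $i$. For odd $m$, Theorem \ref{Hyp} shows that no such condition is needed. For even $m$, the assertion is not correct as stated. The triplet $(\I,0,\I)$ satisfies the condition, but $f(\lambda,x)=(\lambda^m+1)\sum_ix_i^m$ has no zero with $x\neq0$.

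By Theorem \ref{Hyp} and Proposition \ref{Roots}(iv), a valid replacement for even $m$ is
$$
(m-1)^{m-1}(\B x^m)^m\geq m^m(\A x^m)\Big(\sum_{i=1}^nx_i^m\Big)^{m-1},\qquad\forall~x\in\R^n_+ .
$$
If $m\geq4$ or $n$ is odd, Theorem \ref{Main}(iv) shows that no weaker condition on the forms suffices.
\end{example}

\section{Conclusions}\label{Concl}

For regular triplets, Theorem \ref{Main} determines all the conditions on the symmetric parts that guarantee a solution of THDEiCP. On pointed cones, higher-degree co-hyperbolicity is the only such condition, except for matrices in even dimension with positive leading form, where \eqref{bd} is the only alternative. For order at least three on pointed cones, we have also found the guaranteed number of eigenpairs. For even $k$, we have weakened regularity at the price of admitting the eigenvalue $\infty$.

These criteria concern whole equivalence classes: a particular triplet that violates them may still be solvable. We do not know an exact criterion for finite eigenvalues when the leading form changes sign on the cone, or for general tensor polynomials in $\lambda$.

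\end{document}
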